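\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\br}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Extragradient Cuts: Optimal Rates for Smooth Monotone Variational Inequalities over Arbitrary Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized variational inequalities whose operator is monotone and Lipschitz in the Euclidean norm. They include smooth convex-concave games and the primal-dual forms of compositely regularized learning problems. Extragradient methods solve them with error $O(1/t)$ after $t$ operator evaluations, and this is optimal on a Euclidean ball. We show that it is far from optimal on the sets used to impose sparsity. On the simplex and the $\ell_1$ ball, in high dimension, the optimal gap of deterministic methods is $\Theta(1/t^2)$, with absolute constants and no logarithmic factors. On the $\ell_1$ ball the optimal residual is $\Theta(1/t^{3/2})$. On the fused Lasso ball the optimal gap is of order $1/t^3$, up to logarithms. More generally, we determine the optimal polynomial rate for every family of convex sets: its exponent is $2/\alpha$, where $\alpha\leq2$ is the growth exponent of the sequential fat-shattering dimension of the family. All upper bounds come from one method, which uses an extragradient step to delete a ball from a localization set. The lower bounds on the gap hold already for affine operators.
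\end{abstract}

\section{Introduction}
The subject of this paper is the regularized variational inequality
\begin{equation}\label{prob}
\text{find } x\in\X \text{ such that }\quad \ip{G(u)}{x-u}+r(x)-r(u)\leq0\quad\text{for all } u\in\X,
\end{equation}
where $\X\subset\br^d$ is a compact convex set of Euclidean diameter $D$, the regularizer $r$ is convex and possibly nonsmooth, and $G$ is a monotone $L$-Lipschitz operator. The set and the regularizer are known. The operator carries the data and is available only through an oracle.

Taking $G=\nabla l$ and $r(x)=r_1(x)+r_2(Fx)$ gives the compositely regularized model of Lin, Qiao, Zhang, Feng and Zhang \cite{Lin}, which contains the Lasso, fused logistic regression and graph-guided regression. Taking $G=(\nabla_x\phi,-\nabla_y\phi)$ for a convex-concave function $\phi$ gives the Lagrangian and robust versions of these problems, as well as smooth zero-sum games.

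The usual tool for \eqref{prob} is the extragradient method \cite{Korpelevich}. Its error after $t$ evaluations is $O(LD^2/t)$ \cite{Nemirovski04}, and it is called optimal because of matching lower bounds on Euclidean balls \cite{Nemirovski92,OuyangXu}. In the applications above, however, the natural feasible set is a simplex, an $\ell_1$ ball, or a set of the form $\{\|Fx\|_1\leq R\}$. Such a set is much smaller than a Euclidean ball of the same diameter. This raises two questions: 1) can the rate $1/t$ be improved on these sets for a general nonlinear operator, and 2) which property of the set determines the best rate?

\textbf{Our contribution:} We answer both questions with a method that we call \textsf{ExtraGradient Cutting (EGC)}. On the simplex it reaches gap $\eps$ with at most $2+160\sqrt{L/\eps}$ evaluations in any dimension, in place of $O(L/\eps)$. On every $\ell_p$ ball with $1\leq p\leq2$ we find the optimal rates for the gap and for the residual, up to absolute constants. For arbitrary convex sets we prove that the exponent of the optimal rate is determined by a single geometric quantity, the depth to which the set can be split into well-separated convex pieces. All results count oracle calls, and the lower bounds concern deterministic methods.

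\textbf{Related work:} One line of work concerns extragradient methods. The $O(1/t)$ gap is due to Nemirovski \cite{Nemirovski04}, and stochastic versions appear in \cite{JNT,Lin}. With the entropy on the simplex, mirror-prox replaces $L$ by the smaller $\ell_1\to\ell_\infty$ Lipschitz constant, but its rate is still $1/t$. Anchored methods give an $O(1/t)$ residual \cite{YoonRyu,Cai}. Karmarkar, O'Carroll and Sidford \cite{KOS} beat $1/t$ for matrix games, even under the $\ell_1\to\ell_\infty$ normalization, by exploiting linearity. We know of no earlier dimension-free rate better than $1/t$ on the simplex for general Lipschitz monotone operators.

The closest line of work concerns \emph{minimization} when the feasible set is smaller than the ball of the norm that measures regularity, a question raised by Guzm\'an \cite{Guzman}. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} treated the nonsmooth case through an online game and the sequential fat-shattering dimension of \cite{RST}. Mart\'inez-Rubio and Guzm\'an \cite{MG} reduced that case to deep cuts in nested convex sets, and Loginov et al.\ \cite{Loginov} studied the minimax rate of smooth minimization on the $\ell_1$ ball. We take the nested-set viewpoint from \cite{MG}, and Lemma~\ref{lem:integral} below is in the spirit of \cite{BGMM}. These results do not improve on extragradient for \eqref{prob}. The nonsmooth rate on the $\ell_1$ ball is again about $1/t$, and the smooth methods need an objective function.

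Several ingredients are classical. Reading an extragradient step as a separating hyperplane goes back to \cite{SolodovSvaiter}. Level sets and accuracy certificates come from \cite{LNN,NOR}, and prediction with the barycenter of a log-concave posterior from \cite{GNT}. The increasing regularization in Section~\ref{sec:res} follows \cite{AllenZhu,ChenLuo}. The estimate of the Wills functional by covering numbers and local widths follows \cite{Mourtada}. The hard operator is a chain of the usual type \cite{Nemirovski92,OuyangXu}; what is new there is its embedding into an arbitrary convex set.

\section{Problem Set-Up and Methods}
Throughout, $\|\cdot\|$ is the Euclidean norm and $B(z,\rho)$ is the closed Euclidean ball. We work under two assumptions.

\begin{assumption}\label{ass:G}
For all $x,y\in\X$, we have $\ip{G(x)-G(y)}{x-y}\geq0$ and $\|G(x)-G(y)\|\leq L\|x-y\|$.
\end{assumption}

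\begin{assumption}\label{ass:oracle}
The set $\X$, the constant $L$ and the convex function $r:\br^d\to\br$ are known. One call returns $G(x)$ at a chosen point $x\in\X$. Only calls are counted, and the output must lie in $\X$.
\end{assumption}

We measure accuracy by the gap and the residual,
\[
\Gap(x)=\max_{u\in\X}\ \ip{G(u)}{x-u}+r(x)-r(u),\qquad
\Res(x)=\dist\big(0,\,G(x)+\partial r(x)+\mathcal N_\X(x)\big),
\]
where $\mathcal N_\X$ is the normal cone. For fixed $L$, let $T(\X,\eps)$ be the least number of calls with which a deterministic method guarantees $\Gap\leq\eps$ for all $G$ and $r$. Our upper bounds hold for every $r$, and our lower bounds use $r=0$.

The method is driven by the following \emph{cutting game} with margin $\delta>0$. Let $Q^0=\X$. In round $k$ the player names a point $z^k\in\br^d$. The opponent must answer with a nonempty compact convex set $Q^k\subset Q^{k-1}$ such that $\dist(z^k,Q^k)\geq\delta$. By separation there is then a unit vector $g^k$ with
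\begin{equation}\label{eq:sep}
\ip{g^k}{u-z^k}\geq\delta\quad\text{for all }u\in Q^k.
\end{equation}
Let $N(\X,\delta)$ be the largest number of moves that the opponent can guarantee. By backward induction, the player has a strategy that allows no more than this number.

\begin{algorithm}[t]
\caption{ExtraGradient Cutting (EGC)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $Q^0=\X$, $\delta=\frac12\sqrt{\eps/L}$, and a strategy for the player of the cutting game.
\FOR{$k=1,2,\dots$, until $Q^k=\emptyset$}
\STATE obtain $z^k$ from the strategy and set $B^k=Q^{k-1}\cap B(z^k,\delta)$;
\STATE if $B^k=\emptyset$, set $Q^k=Q^{k-1}$ and go to the next round;
\STATE let $y^k$ be the projection of $z^k$ onto $Q^{k-1}$;
\STATE choose $w^k\in\argmin_{u\in B^k}\ \ip{G(y^k)}{u}+r(u)$;
\STATE set $\psi_k(u)=\ip{G(w^k)}{w^k-u}+r(w^k)-r(u)$ and $Q^k=\{u\in Q^{k-1}:\psi_k(u)\geq\eps\}$;
\ENDFOR
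\STATE \textbf{Output:} $\tilde x=\sum_k\pi_kw^k$, where the probability vector $\pi$ minimizes $\max_{u\in\X}\sum_k\pi_k\psi_k(u)$.
\end{algorithmic}
\end{algorithm}

The method is stated in Algorithm~\ref{alg}, where the sums run over the rounds with $B^k\neq\emptyset$. It has three components.
\begin{enumerate}
\item \textbf{Localization set:} $Q^k$ holds the points $u$ that could still witness a gap of $\eps$. The aim is to make it empty.
\item \textbf{Extragradient step:} The calls at $y^k$ and $w^k$ remove the whole ball $B(z^k,\delta)$ from this set. Smoothness allows a radius of order $\sqrt\eps$ rather than $\eps$.
\item \textbf{Center:} The geometry of $\X$ enters the count only through the choice of $z^k$. In Theorems~\ref{thm:gap}, \ref{thm:res} and \ref{thm:fused}, this point is the barycenter of an explicit log-concave density.
\end{enumerate}

\section{Main Result}
The optimal rates after $t$ calls, in high dimension, are as follows.
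\begin{enumerate}
\item On the $\ell_p$ ball with $1\leq p\leq2$, the gap is $\Theta(t^{-2/p})$ and the residual is $\Theta(t^{-1/2-1/p})$. The case $p=2$ is the classical one.
\item On general sets whose rank, defined below, grows like $s^{-\alpha}$, the gap has exponent $2/\alpha$.
\item On the fused Lasso ball, the gap is of order $t^{-3}$ up to logarithms.
\end{enumerate}

We begin with the gap on $\ell_p$ balls and simplices.

\begin{theorem}\label{thm:gap}
Let $1\leq p\leq2$.
\begin{enumerate}
\item[(a)] If $\X$ is contained in an $\ell_p$ ball of radius $R$, then \textsf{EGC} returns $\tilde x$ with $\Gap(\tilde x)\leq\eps$ after at most
\[
2+16\big(10R\sqrt{L/\eps}\,\big)^p
\]
calls. For a convex-concave saddle-point problem, the duality gap of $\tilde x$ is also at most $\eps$.
\item[(b)] Let $\X=\{\|x\|_p\leq R\}$ and $d\geq3(t+1)$. For every deterministic method with $t$ calls there is an affine $G$ on which its output has gap at least $LR^2(t+1)^{-2/p}/48$. The same bound holds for the duality gap of bilinear games on $\X\times\X$. On the simplex in $\br^{2d}$, the gap is at least $L(t+1)^{-2}/96$.
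\end{enumerate}
\end{theorem}

The next theorem concerns the optimality conditions at a single point.

\begin{theorem}\label{thm:res}
Let $1\leq p\leq2$ and $\eps\leq LR$. If $\X$ is contained in an $\ell_p$ ball of radius $R$, then a point with $\Res\leq\eps$ can be found with
\[
O\big((LR/\eps)^{2p/(2+p)}\big)
\]
calls. If $\X=\{\|x\|_p\leq R\}$ and $d\geq3(t+1)$, then every deterministic method with $t$ calls has residual at least $LR(t+1)^{-1/2-1/p}/42$ on some instance.
\end{theorem}

For arbitrary sets we define the \emph{rank} $\rk(Q,s)$ of a compact convex set $Q$ at scale $s>0$. The empty set has rank $-1$, and a nonempty set has rank at least $0$. For $j\geq0$, the rank of $Q$ is at least $j+1$ if $Q$ contains two compact convex sets of rank at least $j$ whose distance is at least $s$. By separation, this is the sequential fat-shattering dimension \cite{RST} of the functions $g\mapsto\ip gx$, $x\in Q$, on the unit ball.

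\begin{theorem}\label{thm:all}
Let $\X\subset\br^d$ be any compact convex set of diameter $D>0$.
\begin{enumerate}
\item[(a)] If $s=14\sqrt{\eps/L}\leq D$, then, already for affine operators,
\[
T(\X,\eps)\geq\left\lfloor\frac{\rk(\X,s)}{10\log_2(5D/s)}\right\rfloor.
\]
\item[(b)] Suppose that $\rk(\X,s)\leq(A/s)^\alpha$ for all $s>0$, where $A,\alpha>0$. Put $\Lambda=\max\{1,2A\sqrt{L/\eps}\}$. Then
\[
T(\X,\eps)\leq C_\alpha\,\Lambda^\alpha\ln^{3+2/\alpha}(e\Lambda),
\]
where $C_\alpha$ depends only on $\alpha$.
\item[(c)] For every family $\mathcal F$ of compact convex sets of diameter at most one, in any dimensions,
\[
\limsup_{\eps\to0}\frac{\ln\big(1+\sup_{\X\in\mathcal F}T(\X,\eps)\big)}{\ln(1/\eps)}
=\frac12\,\limsup_{s\to0}\frac{\ln\big(1+\sup_{\X\in\mathcal F}\rk(\X,s)\big)}{\ln(1/s)}.
\]
\end{enumerate}
\end{theorem}

The last theorem gives a bound that is easy to evaluate, and treats the fused Lasso constraint. Let $\omega(Q)=\ex\max_{x\in Q}\ip\xi x$ denote the Gaussian width, where $\xi$ is a standard Gaussian vector.

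\begin{theorem}\label{thm:fused}
Every $\X$ satisfies $T(\X,\eps)\leq2+28\,\omega(\X)\sqrt{L/\eps}$. For
\[
\X=\Big\{x\in\br^d:\ |x_1|+\sum_{i<d}|x_{i+1}-x_i|\leq R\Big\}
\]
and every integer $1\leq m\leq d$, \textsf{EGC} reaches gap $16LR^2d/m^3$ with $O(m\ln(2d))$ calls. On this set, if $3(t+1)\leq d$, no deterministic method with $t$ calls guarantees a gap below $LR^2d/(1296(t+1)^3)$.
\end{theorem}

For comparison, the extragradient bound on the fused Lasso ball is $O(LR^2d/t)$.

\section{Proof}
All of the upper bounds rest on the following lemma.

\begin{lemma}\label{lem:key}
Suppose that the strategy used in Algorithm~\ref{alg} allows the opponent at most $N$ moves. Then the algorithm makes at most $2(N+1)$ calls, and $\Gap(\tilde x)\leq\eps$. For a saddle-point problem the duality gap is also at most $\eps$.
\end{lemma}
\begin{proof}
Each $\psi_k$ is concave and continuous, so $Q^k$ is compact and convex. Let $u\in B^k$. Projection onto $Q^{k-1}$ is nonexpansive, so $\|w^k-y^k\|\leq\|w^k-z^k\|\leq\delta$. The choice of $w^k$ gives
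\begin{equation}\label{eq:key}
\psi_k(u)\leq\ip{G(w^k)-G(y^k)}{w^k-u}\leq L\delta\cdot2\delta=\eps/2.
\end{equation}
Hence $Q^k$ does not meet $B(z^k,\delta)$. This is also true when $B^k=\emptyset$. Every nonempty $Q^k$ is therefore a legal move, and the algorithm stops within $N+1$ rounds.

At termination, $\min_k\psi_k(u)<\eps$ for all $u\in\X$. By the minimax theorem, $\sum_k\pi_k\psi_k\leq\eps$ on $\X$. Monotonicity of $G$ and convexity of $r$ give
\[
\ip{G(u)}{\tilde x-u}+r(\tilde x)-r(u)\leq\sum_k\pi_k\psi_k(u)\leq\eps.
\]
In a saddle-point problem, $\X$ is a product, $r$ is separable and $G=(\nabla_x\phi,-\nabla_y\phi)$. There we use $\ip{G(w)}{w-u}\geq\phi(w_x,u_y)-\phi(u_x,w_y)$ and Jensen's inequality in place of monotonicity.
\end{proof}

\begin{remark}\label{rem:noise}
If every value of $G$ has an error of norm at most $\eps/(5D)$, then the bound in \eqref{eq:key} becomes $9\eps/10$ and the final gap is at most $6\eps/5$. Consider an unbiased oracle of variance $\sigma^2$, as in \cite{Lin}, and mini-batches of size $\lceil50(N+1)\sigma^2D^2/(\beta\eps^2)\rceil$. By Chebyshev's inequality, all $2(N+1)$ estimates have this accuracy with probability at least $1-\beta$. Our upper bounds for the gap therefore also bound the number of sequential mini-batches.
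\end{remark}

We will use Gr\"unbaum's inequality in the following form \cite[Lemma 5.12]{LV}: a log-concave probability density gives mass at least $1/e$ to every halfspace that contains its barycenter.

\subsection{Proof of Theorem \ref{thm:gap}}

\begin{lemma}\label{lem:laplace}
If $\X$ lies in an $\ell_p$ ball of radius $R$, with $1\leq p\leq2$, then $N(\X,\delta)\leq8(5R/\delta)^p$.
\end{lemma}
\begin{proof}
Center the ball at the origin and put $s=\delta/5$. With $g^k$ as in \eqref{eq:sep}, define
\[
f_0(x)=(2s)^{-d}e^{-\|x\|_1/s},\qquad f_k=f_{k-1}e^{-V_k},\qquad V_k(x)=\Big(1-\frac{\ip{g^k}{x-z^k}}{s}\Big)_+.
\]
These functions are log-concave. The player takes $z^k$ to be the barycenter of $f_{k-1}$.

Let $Z_k=\int f_k$, so that $Z_0=1$. Since $V_k\geq1$ on the halfspace $\{\ip{g^k}{x-z^k}\leq0\}$, Gr\"unbaum's inequality gives
\[
Z_k\leq\big(1-e^{-1}(1-e^{-1})\big)Z_{k-1}\leq e^{-1/4}Z_{k-1}.
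\]

Suppose that the opponent makes $n$ moves, and pick $u\in Q^n$. Let $\xi$ have independent coordinates with density $\frac12e^{-|\cdot|}$. Then $\ex\xi_i^2=2$ and $\ex|a+\xi_i|=|a|+e^{-|a|}$. The vector $u+s\xi$ has density $f_0(\cdot-u)$, so Jensen's inequality gives
\[
\ln Z_n\geq\ex\ln\frac{f_n(u+s\xi)}{f_0(s\xi)}
=-\sum_{i=1}^d\Big(\frac{|u_i|}s+e^{-|u_i|/s}-1\Big)-\sum_{k=1}^n\ex V_k(u+s\xi).
\]
For $a\geq0$ we have $a+e^{-a}-1\leq\min\{a,a^2\}\leq a^p$, so the first sum is at most $(R/s)^p$. By \eqref{eq:sep},
\[
V_k(u+s\xi)\leq(-4-\ip{g^k}\xi)_+\leq\ip{g^k}\xi^2/16,
\]
and the right side has mean $1/8$. Therefore $-n/4\geq-(R/s)^p-n/8$, which is the claim.
\end{proof}

The next lemma supplies the hard operator for all of the lower bounds. Consider a deterministic method with $n-1$ calls. Write $x^1,\dots,x^{n-1}$ for its queries and $x^n$ for its output.

\begin{lemma}\label{lem:chain}
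Fix $h>0$. Suppose that an adversary, after seeing $x^j$, chooses $\kappa_j\in(0,1]$ and a unit vector $e_j$ orthogonal to $x^1,\dots,x^j$ and to $e_1,\dots,e_{j-1}$. For $1\leq j\leq n$ define
\[
(Mx)_j=\kappa_j\ip{e_j}x,\qquad \Gamma(a)_j=a_j-a_{j-1}\ \text{ with }a_0=h,\qquad G(x)=\frac L2M^\top\Gamma(Mx).
\]
Then $G(x^j)$ depends only on the first $j$ choices, so the adversary can answer consistently with $G$. The operator $G$ is $L$-Lipschitz and satisfies
\begin{equation}\label{eq:mono}
\ip{G(x)-G(y)}{x-y}\geq\frac L4\big(M(x-y)\big)_n^2.
\end{equation}
If some $x^*\in\X$ has $h\leq(Mx^*)_j\leq h+\eta$ for all $j$, then, with $r=0$,
\begin{equation}\label{eq:chain}
\Gap(x^n)\geq\frac{Lh^2}{16}-\frac{LD\eta\sqrt n}2.
\end{equation}
\end{lemma}
\begin{proof}
We have $(Mx^j)_i=0$ for $i\geq j$, and so $\Gamma(Mx^j)_i=0$ for $i>j$. This proves the first claim. The linear part $\Gamma_0$ of $\Gamma$ has norm at most $2$, and
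\[
2\ip{\Gamma_0a}a=a_1^2+\sum_{j=2}^n(a_j-a_{j-1})^2+a_n^2.
\]
Since $\|M\|\leq1$, this gives the Lipschitz bound and \eqref{eq:mono}. Since $\Gamma(h,\dots,h)=0$, we also have $\|G(x^*)\|\leq L\eta\sqrt n$.

Take $u=(x^*+x^n)/2$. Then $x^n-u=u-x^*$ and $|(M(u-x^*))_n|\geq h/2$. By \eqref{eq:mono},
\[
\ip{G(u)}{x^n-u}\geq\frac{Lh^2}{16}-\|G(x^*)\|\,\frac D2.\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:gap}. Part (a) follows from Lemmas~\ref{lem:key} and \ref{lem:laplace}.

For part (b), put $n=t+1$. Suppose that $\X$ contains $B(0,\rho)\cap U$ for a subspace $U$ of dimension $3n$. The adversary can then choose every $e_j$ in $U$. With $\kappa_j=1$, $h=\rho/\sqrt n$, $x^*=h\sum_je_j$ and $\eta=0$, inequality \eqref{eq:chain} becomes
\begin{equation}\label{eq:ball}
\Gap(x^n)\geq\frac{L\rho^2}{16n}.
\end{equation}
For the $\ell_p$ ball, take a coordinate subspace and $\rho=R(3n)^{1/2-1/p}$. This gives the first bound.

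For bilinear games, use $\phi(x,y)=\frac L2\ip{My}{\Gamma(Mx)}$. Choose $e_j\in U$ orthogonal to the earlier $e_i$ and to both components of the first $j$ points, which imposes fewer than $3n$ conditions. Both partial gradients at the $j$-th query depend only on $e_1,\dots,e_j$. The duality gap is at least $\phi(x^n,-x^*)-\phi(x^*,y^n)=Lh^2/2$.

Finally, the map $\Pi(u,v)=u-v$ has norm $\sqrt2$ and sends the simplex in $\br^{2d}$ onto the unit $\ell_1$ ball. The operator $\frac12\Pi^\top G(\Pi\,\cdot)$ is monotone and $L$-Lipschitz, and one call to $G$ evaluates it. Its gap at a point $y$ is half the gap of $G$ at $\Pi y$. This gives the bound for the simplex. \qed

\subsection{Proof of Theorem \ref{thm:res}}\label{sec:res}
Write $\mathcal A=G+\partial r+\mathcal N_\X$, and let $\prox_\lambda$ be the proximal mapping of $\lambda r$ restricted to $\X$. For $x\in\X$ and $\lambda>0$, Brouwer's theorem gives a point $u=\prox_\lambda(x-\lambda G(u))$, that is, $(x-u)/\lambda\in\mathcal A(u)$. It is unique by monotonicity, and we denote it by $J_\lambda(x)$.

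\begin{lemma}\label{lem:res}
Let $v\in\mathcal A(u)$, $u'=J_\lambda(x)$ and $v'=(x-u')/\lambda$. Then $\|v'\|^2\leq\|v\|^2+\|x-u\|^2/\lambda^2$.
\end{lemma}
\begin{proof}
Monotonicity gives $\ip{v'-v}{x-u-\lambda v'}\geq0$. Hence
\[
\|v'\|^2-\|v\|^2+\|v'-v\|^2=2\ip{v'-v}{v'}\leq\frac2\lambda\ip{v'-v}{x-u}\leq\|v'-v\|^2+\frac{\|x-u\|^2}{\lambda^2}.\qedhere
\]
\end{proof}

We first prove the upper bound. It suffices to reach residual $12\eps$. Set
\[
m=(LR/\eps)^{2p/(2+p)},\qquad K=\lceil\log_2(2LR/\eps)\rceil,
\]
and for $0\leq j\leq K$ set
\[
\lambda_j=2^{K-j}/L,\qquad q_j=L\lambda_j/m,\qquad \theta_j=\min\{q_j,1/q_j\}^{1/4}.
\]
Then $\sum_j\theta_j^2\leq2/(1-2^{-1/2})<7$.

Starting from any $x^0\in\X$, we construct points $x^j\in\X$. Write $u^j=J_{\lambda_j}(x^j)$ and $v^j=(x^j-u^j)/\lambda_j$. We maintain
\begin{equation}\label{eq:inv}
\|x^{j+1}-u^j\|\leq\theta_j\eps\lambda_{j+1}.
\end{equation}
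Initially $\|v^0\|\leq2R/\lambda_0\leq\eps$. If \eqref{eq:inv} holds before stage $j$, then Lemma~\ref{lem:res} gives $\|v^j\|\leq3\eps$. Thus $u^j$ lies in $\X_j=\X\cap B(x^j,3\eps\lambda_j)$.

Let $x^{j+1}$ be the output of \textsf{EGC} on $\X_j$, with regularizer $r_j=r+\|\cdot-x^j\|^2/(2\lambda_j)$ and accuracy $\eta_j=\theta_j^2\eps^2\lambda_j/8$. The point $u^j$ minimizes the strongly convex function $\ip{G(u^j)}\cdot+r_j$ over $\X$. Therefore
\[
\frac{\|x^{j+1}-u^j\|^2}{2\lambda_j}\leq\ip{G(u^j)}{x^{j+1}-u^j}+r_j(x^{j+1})-r_j(u^j)\leq\eta_j,
\]
which is \eqref{eq:inv}.

The set $\X_j$ lies both in an $\ell_p$ ball of radius $R$ and in a Euclidean ball of radius $3\eps\lambda_j$. We apply Theorem~\ref{thm:gap}(a) with the first ball when $q_j\geq1$ and with the second otherwise. Stage $j$ then costs
\[
2+O\big((LR^2/\eta_j)^{p/2}\big)=2+O\big(mq_j^{-p/4}\big)
\qquad\text{or}\qquad
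2+O\big(L\eps^2\lambda_j^2/\eta_j\big)=2+O\big(mq_j^{1/2}\big)
\]
calls, respectively. Both series are geometric, so the total is $O(K+m)=O(m)$.

We return $x^+=\prox_{1/L}(x^K-G(x^K)/L)$. Since $u^K=\prox_{1/L}(x^K-G(u^K)/L)$, we have $\|x^+-u^K\|\leq\|x^K-u^K\|\leq3\eps/L$. Hence $\|x^+-x^K\|\leq6\eps/L$. The vector $L(x^K-x^+)+G(x^+)-G(x^K)$ belongs to $\mathcal A(x^+)$ and has norm at most $12\eps$.

For the lower bound, take $n,\rho,h,G$ and $x^*$ as in \eqref{eq:ball}, with $\rho=R(3n)^{1/2-1/p}$. Let $P$ be the projection onto $B(0,\rho)$. The adversary now answers with
\[
H(x)=\tfrac12G(x)+\tfrac L2(x-Px),
\]
which is monotone and $L$-Lipschitz. Put $b=(\|x^n\|-\rho)_+$. Since $G(x^*)=0$ and $\|x^*\|=\rho$, inequality \eqref{eq:mono} shows that every $v\in H(x^n)+\mathcal N_\X(x^n)$ satisfies
\[
\|v\|(2\rho+b)\geq\ip v{x^n-x^*}\geq\frac{Lh^2}8+\frac{Lb^2}2.
\]
Whether $b\leq\rho$ or $b>\rho$, it follows that $\|v\|\geq L\rho/(24n)\geq LRn^{-1/2-1/p}/42$. \qed

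\subsection{Proof of Theorem \ref{thm:all}}
The rank is nondecreasing in the set and nonincreasing in the scale. It does not increase under orthogonal projection, as one sees by taking preimages. We bound the length of the cutting game in two ways. The first is used for $\alpha\geq1$.

\begin{lemma}\label{lem:integral}
The number $N=N(\X,\delta)$ satisfies
\[
N\leq\frac{2\log_2(N+1)}\delta\int_{\delta/4}^\infty\rk(\X,s)\,ds.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:laplace}, $N$ is finite. Let $Q\subset\X$ satisfy $N(Q,\delta)\geq j\geq1$. For each $z\in\X$ the opponent has a reply $Q'\subset Q$ with $N(Q',\delta)\geq j-1$, and $Q'$ lies in a halfspace $H$ with $\dist(z,H)\geq\delta$. By compactness, finitely many such pairs $(Q',H)$ suffice to keep every $x\in\X$ at distance more than $3\delta/4$ from one of the halfspaces. The functions $\dist(\cdot,H)$ are convex. So the minimax theorem gives a distribution $\mu_{Q,j}$ on these pairs with
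\begin{equation}\label{eq:mu}
\ex_{\mu_{Q,j}}\dist(x,H)\geq3\delta/4\quad\text{for all }x\in\X.
\end{equation}

Label a complete binary tree of height $N$ at random as follows. The root carries the set $\X$. The two children of a node of height $j$ with set $Q$ receive independent pairs drawn from $\mu_{Q,j}$. Let $\sigma$ be a uniformly random leaf, and let $x_\sigma$ be the point of least norm in its set. This point lies in every halfspace on the path to $\sigma$.

Let $H_1',\dots,H_N'$ be the halfspaces of the siblings of the nodes on this path. Given $\sigma$ and the labels on its path, the point $x_\sigma$ is fixed, and each sibling still has the distribution attached to its parent. Hence \eqref{eq:mu} gives
\begin{equation}\label{eq:ghost}
\frac{3N\delta}4\leq\ex\sum_{i=1}^N\dist(x_\sigma,H_i')\leq\frac{N\delta}4+\int_{\delta/4}^\infty\ex\,m_s\,ds,
\end{equation}
where $m_s=\#\{i:\dist(x_\sigma,H_i')\geq s\}$.

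Now fix $s$ and all the labels. For a node $v$ and a compact convex set $C$, let $Y_v(C)$ be the average of $\mathbf 1\{x_\sigma\in C\}\,2^{m_s}$ over the leaves $\sigma$ below $v$, where $m_s$ counts only the steps below $v$. We claim that, if $v$ has height $j$, then
\[
Y_v(C)\leq\Phi(j,\rk(C,s)),\qquad\text{where }\ \Phi(j,q)=\sum_{i=0}^q\binom ji.
\]
This is clear if $j=0$ or $C=\emptyset$. Otherwise let $q=\rk(C,s)$, and let the children $v_0,v_1$ carry the halfspaces $H_0,H_1$. Put $C_a=C\cap H_a$ and $C_a'=\{x\in C:\dist(x,H_a)\geq s\}$. These sets are compact and convex, and
\[
Y_v(C)=\tfrac12\big[Y_{v_0}(C_0)+Y_{v_0}(C_1')+Y_{v_1}(C_1)+Y_{v_1}(C_0')\big].
\]
For each $a$, the sets $C_a$ and $C_a'$ are at distance at least $s$, so one of them has rank at most $q-1$. By induction, $Y_v(C)\leq\Phi(j-1,q)+\Phi(j-1,q-1)=\Phi(j,q)$.

At the root, the claim gives $\ex\,2^{m_s}\leq(N+1)^{\rk(\X,s)}$. By Jensen's inequality, $\ex\,m_s\leq\rk(\X,s)\log_2(N+1)$. Substituting this into \eqref{eq:ghost} proves the lemma.
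\end{proof}

The second bound is used for $\alpha<1$. It involves the Wills functional
\[
W_s(Q)=\int_{\br^d}f_Q,\qquad f_Q(x)=(2\pi s^2)^{-d/2}\exp\Big(-\frac{\dist(x,Q)^2}{2s^2}\Big).
\]
By its definition, $W_s$ is monotone, subadditive under unions, and at least $1$ on nonempty sets. McMullen's inequality \cite{McMullen,Vitale} states that
\begin{equation}\label{eq:mcmullen}
\ln W_s(Q)\leq\omega(Q)/s\quad\text{for every nonempty compact convex }Q.
\end{equation}

\begin{lemma}\label{lem:wills}
We have $N(\X,2s)\leq\frac72\ln W_s(\X)$.
\end{lemma}
\begin{proof}
When the current set is $Q$, the player names the barycenter $z$ of the log-concave function $f_Q$. Let $Q'$ be the reply, let $g$ be as in \eqref{eq:sep}, and put $H=\{\ip g{x-z}\leq0\}$. For $x\in H$ and $u\in Q'$,
\[
\|x-u\|^2-\|x+2sg-u\|^2=4s\ip g{u-x}-4s^2\geq4s^2.
\]
Thus $f_{Q'}(x)\leq e^{-2}f_{Q'}(x+2sg)$ on $H$. Outside $H$ we use $f_{Q'}\leq f_Q$ and Gr\"unbaum's inequality. Together these give
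\[
W_s(Q')\leq e^{-2}W_s(Q')+(1-e^{-1})W_s(Q),
\]
and so $W_s(Q')\leq\frac34W_s(Q)$. The lemma follows because $W_s\geq1$ and $1/\ln(4/3)<7/2$.
\end{proof}

\begin{lemma}\label{lem:volume}
A nonempty compact convex set $C\subset\br^k$ of diameter at most $D$ satisfies
\[
\vol_k(C)\leq s^k(1+kD/s)^{\rk(C,s)}.
\]
\end{lemma}
\begin{proof}
Let $q=\rk(C,s)$ and $\Psi(k,q)=\sum_{i=0}^q\binom kiD^is^{k-i}$. We show that $\vol_k(C)\leq\Psi(k,q)$ by induction on $k$, the case $k=0$ being trivial. Slice $C$ along the first coordinate. Two slices of rank $q$ cannot be at distance $s$ or more, so all such slices lie over an interval of length $s$. The other slices have rank at most $q-1$. Hence $\vol_k(C)\leq s\Psi(k-1,q)+D\Psi(k-1,q-1)=\Psi(k,q)$. Finally, $\Psi(k,q)\leq s^k(1+kD/s)^q$.
\end{proof}

We now prove the three parts of Theorem~\ref{thm:all}.

\medskip\noindent\textbf{Part (a).} Let $q=\rk(\X,s)\geq1$. There is a complete binary tree of height $q$ of nested compact convex subsets of $\X$, in which siblings are at distance at least $s$. Pick one point in each leaf set, and call these $2^q$ points the leaves.

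For a uniformly random leaf, the conditional means at two siblings are at least $s$ apart. Its variance is therefore at least $qs^2/4$. The variance is also at most $D^2/2$, so
\begin{equation}\label{eq:rank}
q\leq2D^2/s^2.
\end{equation}
Put
\[
h=\frac s3,\qquad\eta=\frac{h^2}{50qD},\qquad m=\Big\lceil\frac D\eta\Big\rceil,\qquad n=\Big\lfloor\frac q{10\log_2(5D/s)}\Big\rfloor.
\]
We may assume that $n\geq1$. By \eqref{eq:rank}, $m\leq901(D/s)^4$ and $2qm^2\leq(5D/s)^{10}$. Hence $(2qm^2)^n\leq2^q$.

We describe an adversary for Lemma~\ref{lem:chain}. It keeps a set $S$ of leaves and an orthonormal system $\mathcal B$, such that $\ip b\cdot$ varies by at most $\eta$ on $S$ for each $b\in\mathcal B$. Initially $S$ contains all the leaves and $\mathcal B$ is empty. Whenever a vector is added to $\mathcal B$, the pigeonhole principle restores this property while keeping at least a $1/m$ fraction of $S$. After seeing $x^j$, the adversary takes three steps.
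\begin{enumerate}
\item It adds at most one vector to $\mathcal B$ so that $x^j\in\operatorname{span}\mathcal B$.

\item It walks down the tree, always entering a child that holds at least as many points of $S$ as its sibling. The $q$ children that are passed over hold $|S|-1$ points in total. So, provided $|S|\geq2$, some two siblings hold subsets $S_0,S_1\subset S$ of size at least $|S|/(2q)$ each. There is a unit vector $g$ with $\ip g{x-x'}\geq s$ for all $x\in S_1$ and $x'\in S_0$.

\item The projection of such a difference $x-x'$ onto $\operatorname{span}\mathcal B$ has norm at most $\eta\sqrt{2n}\leq s/4$. Hence the component of $g$ orthogonal to $\mathcal B$ is nonzero, and its normalization $e$ satisfies $\ip e{x-x'}\geq3s/4$. It follows that $\ip e\cdot\geq3s/8$ on all of $S_1$, or that $\ip{-e}\cdot\geq3s/8$ on all of $S_0$. The adversary takes the corresponding vector $e_j=\pm e$, replaces $S$ by the corresponding subset, and adds $e_j$ to $\mathcal B$. It then sets $\kappa_j=h/\min_{x\in S}\ip{e_j}x$, which lies in $(0,1]$.
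\end{enumerate}

Each round divides $|S|$ by at most $2qm^2$. So $|S|\geq2$ in every second step, and $S$ is nonempty after $n$ rounds. Any $x^*$ in the final set satisfies $h\leq(Mx^*)_j\leq h+\eta$ for all $j$. Since $n\leq q$, inequality \eqref{eq:chain} gives
\[
\Gap(x^n)\geq Lh^2\Big(\frac1{16}-\frac1{100}\Big)>\frac{Ls^2}{180}>\eps.
\]
Thus $n-1$ calls do not suffice.

\medskip\noindent\textbf{Part (b).} By Lemma~\ref{lem:key} it suffices to bound $N=N(\X,\delta)$ for $\delta=\frac12\sqrt{\eps/L}$. If $\delta>D$, then $N=0$, so assume that $\delta\leq D$. Since $\rk(\X,D)\geq1$, we have $D\leq A$ and $\Lambda=A/\delta$. Put $\ell=\ln(e\Lambda)$, and let $\lesssim$ hide factors that depend only on $\alpha$.

Suppose first that $\alpha\geq1$. The rank vanishes for $s>A$, so
\[
\int_{\delta/4}^\infty\rk(\X,s)\,ds\leq(4\Lambda)^{\alpha-1}A\ln(4\Lambda).
\]
Lemma~\ref{lem:laplace} with $p=2$ gives $N\leq200\Lambda^2$. Lemma~\ref{lem:integral} then yields $N\lesssim\Lambda^\alpha\ell^2$.

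Suppose now that $\alpha<1$. For a compact convex set $C$, define
\[
v_k(C)=\sup_P\big(\vol_k(PC)/\vol_k(B_2^k)\big)^{1/k},
\]
where $P$ ranges over orthogonal projections of rank $k$ and $B_2^k$ is the unit ball of $\br^k$. We use the theorem of Milman and Pisier \cite{MilmanPisier} (see also \cite[Chapter 9]{Pisier}): there is an absolute constant $c$ such that every origin-symmetric compact convex set $C\subset\br^d$ satisfies
\begin{equation}\label{eq:MP}
\omega(C)\leq c\sum_{k=1}^d\frac{\ln(2k)}{\sqrt k}\,v_k(C).
\end{equation}

Let $s_k=A(\ln(2k)/k)^{1/\alpha}$. Then $\rk(\X,s_k)\leq k/\ln(2k)$ and $kD/s_k\leq(2k)^{1+1/\alpha}$. Lemma~\ref{lem:volume} gives $\vol_k(P\X)^{1/k}\lesssim s_k$ for every projection $P$ of rank $k$. The Rogers--Shephard inequality \cite{RS} states that $\vol_k(C-C)\leq4^k\vol_k(C)$ for convex $C\subset\br^k$. Together with $\vol_k(B_2^k)^{1/k}\geq2/\sqrt k$, it shows that $v_k(\X-\X)\lesssim\sqrt k\,s_k$.

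Put $m=\lceil\Lambda^\alpha\rceil$, $\rho_0=\delta\sqrt m$ and $C_\rho=(\X-\X)\cap B(0,\rho)$. In \eqref{eq:MP}, bound $v_k(C_\rho)$ by $\rho$ for $k\leq m$ and by $v_k(\X-\X)$ for $k>m$. Since $1/\alpha>1$ and $Am^{-1/\alpha}\leq\delta$, for all $\rho\geq\rho_0$ we obtain
\begin{equation}\label{eq:local}
\omega(C_\rho)\lesssim\rho\sqrt m\,\ell+\delta m\,\ell^{1+1/\alpha}\lesssim\rho\sqrt m\,\ell^{1+1/\alpha}.
\end{equation}

Sudakov's inequality \cite{Pisier} states that a $\rho$-separated subset of a set $C$ has at most $\exp(c'\omega(C)^2/\rho^2)$ points, for an absolute constant $c'$. For $x\in\X$ we have $\X\cap B(x,2\rho)\subset x+C_{2\rho}$. By \eqref{eq:local}, for $\rho\geq\rho_0$ this set is covered by $\exp(O_\alpha(m\ell^{2+2/\alpha}))$ balls of radius $\rho$ centered in $\X$. Halving the radius $\lceil\log_2\Lambda\rceil$ times, we cover $\X$ by $\exp(O_\alpha(m\ell^{3+2/\alpha}))$ translates of $C_{\rho_0}$. Subadditivity of $W_{\delta/2}$, together with \eqref{eq:mcmullen} and \eqref{eq:local}, gives
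\[
\ln W_{\delta/2}(\X)\lesssim m\ell^{3+2/\alpha}+\frac{\omega(C_{\rho_0})}\delta\lesssim\Lambda^\alpha\ell^{3+2/\alpha}.
\]
Lemma~\ref{lem:wills} completes this part.

\medskip\noindent\textbf{Part (c).} Let $a$ be the upper limit on the right side. By \eqref{eq:rank}, $a\leq2$. Part (a) shows that the left side is at least $a/2$. Now let $\alpha>a$. By the definition of $a$ and by \eqref{eq:rank}, there is a single $A$ such that $\rk(\X,s)\leq(A/s)^\alpha$ for all $\X\in\mathcal F$ and all $s>0$. Part (b) shows that the left side is at most $\alpha/2$, and we let $\alpha$ decrease to $a$. \qed

\subsection{Proof of Theorem \ref{thm:fused}}
Lemma~\ref{lem:wills} and \eqref{eq:mcmullen} give $N(\X,\delta)\leq7\omega(\X)/\delta$. The first claim follows from Lemma~\ref{lem:key}.

The fused Lasso ball is the convex hull of the $2d$ step vectors $\pm R(0,\dots,0,1,\dots,1)$. Split the coordinates into $m$ consecutive blocks of length at most $2d/m$, and let $P$ project onto the vectors that are constant on each block. The image of a step vector under $I-P$ is supported on one block and has norm at most $R\sqrt{d/m}$. Hence
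\[
\omega((I-P)\X)\leq R\sqrt{2d\ln(2d)/m}.
\]
The set $P\X$ lies in an $m$-dimensional cube of side $2R\sqrt d$. The functional $W_s$ is multiplicative over orthogonal products, and equals $1+b/(s\sqrt{2\pi})$ on a segment of length $b$. With $s=R\sqrt d\,m^{-3/2}$, inequality \eqref{eq:mcmullen} gives
\[
\ln W_s(\X)\leq m\ln(1+m^{3/2})+m\sqrt{2\ln(2d)}=O(m\ln(2d)).
\]
Lemmas~\ref{lem:wills} and \ref{lem:key}, with $\delta=2s$ and $\eps=16Ls^2$, give the upper bound.

For the lower bound, put $n=t+1$ and use $3n$ consecutive blocks of length at least $d/(6n)$. A vector $x$ with the constant value $c_j$ on block $j$ satisfies
\[
|x_1|+\sum_{i<d}|x_{i+1}-x_i|\leq2\sum_j|c_j|\leq\frac{9n\|x\|}{\sqrt d}.
\]
So \eqref{eq:ball} applies with $\rho=R\sqrt d/(9n)$. \qed

\section{Conclusions}
The $1/t$ barrier for smooth monotone problems depends on the shape of the feasible set. Used as a cut, an extragradient step gives the optimal gap $\Theta(1/t^2)$ on simplices and $\ell_1$ balls, and it leads to the optimal residual $\Theta(1/t^{3/2})$ on $\ell_1$ balls. For every family of convex sets, the growth of the rank determines the exponent of the optimal gap.

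Some questions are left open. The method computes exact centers and solves auxiliary convex problems, and we have not analyzed its arithmetic cost. Theorem~\ref{thm:all} matches power laws, and we do not know whether the rank determines $T(\X,\eps)$ at each individual accuracy when its growth is irregular. The lower bounds do not cover randomized methods. Finally, Remark~\ref{rem:noise} reduces the number of stochastic rounds, but makes no claim that the total number of samples is optimal.

\end{document}
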